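\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\RA}{\mathcal{RA}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tri}{\triangledown}
\newcommand{\size}[1]{\langle #1\rangle}

\begin{document}

\title{Minimum-Volume Emergency Landing Flight Envelopes under Freely Designed Violation Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the graded-safety formulation of emergency landing, a violation cost function is tuned within a one-parameter family so that the flight envelope occupies at most a prescribed fraction of the degraded region. This paper asks how small that fraction can be when the entire cost function is free. We consider time-invariant Lipschitz costs and a horizon long enough not to bind, and we introduce a scalar index computed from the Hamiltonian. Where the index is positive, every envelope is locally thick away from the target, uniformly in the cost. Where it is negative, an envelope whose boundary has measure zero can lose almost all of its degraded volume under an arbitrarily small Hausdorff perturbation. We then study the transition between these regimes for a constant-rate descent with additive control and wind. The least degraded volume is zero up to a critical wind strength and positive beyond it. If the critical wind set touches the control set to finite order in exactly two directions, this volume grows linearly in the excess wind. With exactly three directions, no two opposite, it grows with exponent $2-\log_2 3$, and costs built on the Sierpi\'nski gasket are optimal up to a constant factor. Finally, for a fixed-wing point-mass model with controllable lift and with drag exceeding the disturbance force, every positive volume requirement can be met while retaining any altitude from which a landing with positive clearance is possible.
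\end{abstract}

\begin{IEEEkeywords}
Hamilton-Jacobi reachability, soft constraints, emergency landing, flight envelope, cost design, differential games.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} aircraft that has lost propulsion may have to leave its nominal operating region in order to land. Hamilton-Jacobi (HJ) reachability computes the states from which a landing can be guaranteed despite disturbances~\cite{mitchell,akametalu}, and its soft-constrained version allows a limited time in degraded states~\cite{soft}. Mballo, Ferguson, Jang, Lee, and Tomlin~\cite{source} replace this time by the integral of a violation cost function $\ell$. The emergency landing flight envelope then depends on a function chosen by the designer.

To choose it, the authors of~\cite{source} maximize a performance metric $P$ of the envelope subject to a bound on a safety metric $S$. In their case study, $P$ is the highest recoverable altitude and $S$ is the fraction of the degraded region that lies in the envelope. The search runs over a one-parameter family of costs, along which the two metrics decrease together.

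Such a trade-off could be a property of the aircraft or of the chosen family. To tell these apart, one must let $\ell$ range over all costs. This raises two questions: \emph{(i)} which part of the degraded volume of an envelope can be removed by redesigning $\ell$, and \emph{(ii)} how the part that cannot be removed grows with the strength of the disturbance.

Both answers come from one mechanism. A cost can exclude many small polytopes from the envelope, provided the pilot can resist the disturbance across each of their faces. The face normals of a bounded polytope have the origin in their convex hull. What matters, therefore, is whether the same is true of the directions in which the pilot prevails. At the threshold there may be only three such directions, and the excluded regions are then triangles. We show that in a descent model the Sierpi\'nski gasket is the best arrangement of them, up to a constant factor.

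\subsection{Relevant Literature}
We draw on two areas: invariance in differential games, and the geometry of sets with restricted normals.

The closest works are~\cite{soft} and~\cite{source}. The first treats an indicator cost and its regularization. The second treats monotone one-parameter families and lists the design of $\ell$ as an open direction. Our reduction from costs to sets adapts the extremal aiming method of Krasovskii and Subbotin~\cite{ks} and Cardaliaguet's description of leadership domains by proximal normals~\cite{card}. Small invariant sets have been studied through minimal robust positively invariant sets of linear systems~\cite{rakovic} and through tracking error bounds~\cite{fastrack}. In the former the feedback is fixed, and in the latter the objective is a radius. Neither measures the benefit of removing interior points. Conditions on fitting one input set into a translate of another, like the one in Section~\ref{sec:critical}, also arise in Minkowski games~\cite{minkowski}.

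On the geometric side, Rockafellar showed that a closed set with a pointed Clarke normal cone is locally a Lipschitz epigraph~\cite{rock}. Our thickness estimate is a uniform version of this principle. Filling a domain with small copies of a polytope is a standard device for differential inclusions~\cite{cellina,dm}, which we use here to build costs. The extremal role of the gasket among packings of a triangle by oppositely oriented triangles goes back to Eggleston~\cite{egg}. We do not use his result, and we claim nothing new about static packings. The sections of an envelope change with altitude and need not have triangular holes, so our lower bound requires a dynamic argument. One of its steps is a continuous analogue of the merging rule in triangular bootstrap percolation~\cite{triboot}. Related extremal questions for other bootstrap rules are studied in~\cite{bsu}.

\subsection{Contributions of this paper}
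For time-invariant Lipschitz costs and a nonbinding horizon, we obtain the following results.
\begin{itemize}
\item We reduce synthesis over all costs to a minimum-volume problem for robustly invariant sets. The optimal trade-off is the same for every positive violation budget.
\item We define an index $\kappa$ for general nonlinear dynamics. On compact subsets of $\{\kappa>0\}$ away from the target, envelope volume is Lipschitz in the Hausdorff metric, uniformly over all costs. In $\{\kappa<0\}$, an envelope with a null boundary can be replaced by a nearby one with almost no degraded volume.
\item For a constant-rate descent, we find the exact wind strength above which degraded volume is unavoidable. Under finite-order contact in two directions, or in three with no two opposite, we determine the least volume up to constant factors. We also determine its dependence on the Lipschitz constant of the cost when half of the budget is held in reserve.
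\item For the fixed-wing model of~\cite{source}, under two conditions on lift and drag, we show that a volume requirement excludes no altitude that is recoverable with positive clearance.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:problem} states the synthesis problem, and Section~\ref{sec:domains} converts it into a problem about sets. Sections~\ref{sec:index} and~\ref{sec:critical} treat questions \emph{(i)} and \emph{(ii)}, respectively. Section~\ref{sec:aircraft} considers the fixed-wing aircraft, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}
In this section, we recall the setting of~\cite{source} and remove the parameterization from its synthesis problem. We write $\mu$ for Lebesgue measure, $d_H$ for the Hausdorff metric, and $B_r(x)$ for a closed ball, with $B_r=B_r(0)$.

\subsection{Dynamics and Constraints}
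The state $\mathrm{x}(s)\in\mathbb{R}^n$ obeys
\begin{equation}\label{eq:ode}
\dot{\mathrm{x}}(s)=f(\mathrm{x}(s),\bm a(s),\bm b(s)),\qquad s\in[0,T].
\end{equation}
The control $\bm a$ and the disturbance $\bm b$ are measurable, with values in nonempty compact sets $\mathbb{A}$ and $\mathbb{B}$. The map $f$ is uniformly continuous, bounded by $M$, and $L_f$-Lipschitz in the state. The disturbance plays $\bm b=\delta[\bm a]$, where the strategy $\delta$ is nonanticipative: controls that agree a.e.\ up to some time receive responses that agree a.e.\ up to that time. The Hamiltonian is
\begin{equation}
H(x,\nu)\coloneqq\min_{a\in\mathbb{A}}\max_{b\in\mathbb{B}}\ \nu\cdot f(x,a,b).
\end{equation}

The admissible region $\mathbb{C}_1$, the nominal region $\mathbb{C}_2\subseteq\mathbb{C}_1$, and the target $\mathbb{T}$ are compact. We assume that the touchdown set $\mathbb{G}\coloneqq\mathbb{T}\cap\mathbb{C}_2$ is nonempty and that the degraded region $\mathbb{D}\coloneqq\mathbb{C}_1\setminus\mathbb{C}_2$ has positive measure. The following assumption holds throughout.

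\begin{assumption}\label{as:horizon}
For some $\eta_0>0$, no trajectory of~\eqref{eq:ode} stays within distance $\eta_0$ of $\mathbb{C}_1$ on all of $[0,T]$.
\end{assumption}

Assumption~\ref{as:horizon} says that the horizon does not bind. It holds for all large $T$ if some $C^1$ function has negative derivative along $f$ on $\mathbb{C}_1$ for all inputs. For an unpowered aircraft, mechanical energy is the natural candidate.

\subsection{Violation Costs and Envelopes}
A cost $\ell:\mathbb{R}^n\to[0,\infty)$ is \emph{admissible} if it is bounded, is Lipschitz, and vanishes exactly on $\mathbb{C}_2$. We exclude time dependence because a penalty concentrated near $s=0$ could remove initial states without restricting the rest of the flight.

Fix a budget $Q>0$. Let $\phi$ be the trajectory from $x$ under $(\bm a,\delta[\bm a])$, and let $d_{\mathbb{X}}$ denote the signed distance to a set $\mathbb{X}$. The \emph{payoff} at time $\tau$ is
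\begin{multline}\label{eq:payoff}
\Phi\coloneqq\max\Bigl\{d_{\mathbb{T}}(\phi(\tau)),\ d_{\mathbb{C}_2}(\phi(\tau)),\\
\max_{s\le\tau}d_{\mathbb{C}_1}(\phi(s)),\ \int_0^\tau\ell(\phi(s))\,ds-Q\Bigr\}.
\end{multline}

\begin{definition}
The value function and the \emph{flight envelope} of $\ell$ are
\begin{equation}
V_\ell(x)\coloneqq\sup_{\delta}\inf_{\bm a}\min_{\tau\in[0,T]}\Phi,\quad
\RA_Q[\ell]\coloneqq\{V_\ell\le0\}.
\end{equation}
\end{definition}

By Gr\"onwall's inequality, $V_\ell$ is Lipschitz. The envelope is therefore compact, and it lies between $\mathbb{G}$ and $\mathbb{C}_1$. We take the sublevel set as the definition because it is the set computed in~\cite{source}. At a point where $V_\ell=0$, the constraints can be met to any accuracy, but possibly not exactly~\cite{hirsch}.

\subsection{Synthesis over All Costs}
For a compact set $E$, the safety metric is
\begin{equation}
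S(E)\coloneqq\mu(E\cap\mathbb{D})/\mu(\mathbb{D}).
\end{equation}
Let $P$ be any performance metric that is nondecreasing under inclusion. The optimal trade-off is
\begin{equation}\label{eq:synthesis}
S^\star(\bar P)\coloneqq\inf\bigl\{S(\RA_Q[\ell])\bigm|P(\RA_Q[\ell])\ge\bar P\bigr\},
\end{equation}
where $\ell$ ranges over all admissible costs.

\section{From Violation Costs to Landing Domains}\label{sec:domains}
In this section, we describe the sets that a cost can produce. A vector $\nu$ is a \emph{proximal normal} to a closed set $E$ at $x\in E$ if $x$ is a nearest point of $E$ to $x+t\nu$ for some $t>0$.

\begin{definition}
A compact set $E$ with $\mathbb{G}\subseteq E\subseteq\mathbb{C}_1$ is a \emph{landing domain} if, at every $x\in E\setminus\mathbb{G}$,
\begin{equation}\label{eq:normal}
H(x,\nu)\le0\quad\text{for all proximal normals $\nu$ to $E$ at $x$.}
\end{equation}
\end{definition}

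Condition~\eqref{eq:normal} is the leadership condition of~\cite{card}. It involves neither the cost nor the budget.

\begin{proposition}\label{prop:domain}
For every admissible $\ell$ and every $\xi\le0$, the set $\{V_\ell\le\xi\}\cup\mathbb{G}$ is a landing domain. In particular, every envelope is a landing domain.
\end{proposition}
\begin{proof}
See Appendix~\ref{apx:domain}.
\end{proof}

For the converse, we associate with a closed set $E$ and a number $\lambda\ge0$ the admissible cost
\begin{multline}\label{eq:cost}
\ell_{E,\lambda}(x)\coloneqq\frac{Q}{4T}\min\{1,\dist(x,\mathbb{C}_2)\}\\
+\lambda\min\{1,\dist(x,E\cup\mathbb{C}_2)\}.
\end{multline}
On any bounded range of $\lambda$, this family belongs to the class considered in~\cite{source}. Its envelopes $\mathcal{R}_\lambda\coloneqq\RA_Q[\ell_{E,\lambda}]$ decrease with $\lambda$. Let $\mathcal{R}_\infty$ be their intersection.

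\begin{proposition}\label{prop:realize}
The following statements hold.
\begin{enumerate}
\item[(i)] For every closed $E$, $\mathcal{R}_\infty\subseteq E\cup\mathbb{C}_2$.
\item[(ii)] If $E$ is a landing domain, then $E\subseteq\mathcal{R}_\infty$.
\item[(iii)] If $E$ is a landing domain contained in an envelope $\RA_Q[\ell]$, then $\mathcal{R}_\infty\subseteq\RA_Q[\ell]$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{apx:realize}.
\end{proof}

\begin{theorem}\label{thm:reduction}
For every $Q>0$, $S^\star(\bar P)$ is the infimum of $S(E)$ over the landing domains $E$ with $P(E)\ge\bar P$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:domain} gives one inequality. For a landing domain $E$, Proposition~\ref{prop:realize} gives $P(\mathcal{R}_\lambda)\ge P(E)$ and shows that $\mathcal{R}_\lambda\cap\mathbb{D}$ decreases to $E\cap\mathbb{D}$. Hence $S(\mathcal{R}_\lambda)\to S(E)$.
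\end{proof}

\section{Removable and Unavoidable Volume of the Flight Envelope}\label{sec:index}
By Theorem~\ref{thm:reduction}, question \emph{(i)} asks how thin a set satisfying~\eqref{eq:normal} can be. The relevant local quantity is the following.

\begin{definition}
The \emph{rigidity index} at $x$ is
\begin{equation}
\kappa(x)\coloneqq\min\ \max_{0\le i\le n}H(x,\nu_i),
\end{equation}
where the minimum is over all unit vectors $\nu_0,\dots,\nu_n$, not necessarily distinct, whose convex hull contains the origin.
\end{definition}

The function $\kappa$ is $L_f$-Lipschitz. It is negative if the pilot can force some linear coordinate both to increase and to decrease, but it can also be negative when no such coordinate exists. Let $\mathbb{F}\coloneqq\mathbb{D}\cap\{\kappa<0\}$.

\begin{theorem}\label{thm:dichotomy}
The following statements hold.
\begin{enumerate}
\item[(i)] Let $\mathbb{K}\subseteq\{\kappa>0\}\setminus\mathbb{G}$ be compact. There are $c,C,r_0>0$, independent of costs and budgets, such that all envelopes $\mathcal{R},\mathcal{R}'$ satisfy
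\begin{gather}
\mu(\mathcal{R}\cap B_r(x))\ge cr^n\quad(x\in\mathcal{R}\cap\mathbb{K},\ r\le r_0),\label{eq:thick}\\
\mu\bigl((\mathcal{R}\triangle\mathcal{R}')\cap\mathbb{K}\bigr)\le C\,d_H(\mathcal{R},\mathcal{R}').\label{eq:lip}
\end{gather}
\item[(ii)] Let $\ell$ be admissible, let $\xi\le0$, and suppose that $E=\{V_\ell\le\xi\}$ has $\mu(\partial E)=0$. For every $\eta>0$, some admissible cost has an envelope $\mathcal{R}'$ with
\begin{gather}
\mu(\mathcal{R}'\cap\mathbb{F})\le\eta,\qquad \partial E\cup(E\setminus\mathbb{F})\subseteq\mathcal{R}',\label{eq:empty}\\
E\subseteq\mathcal{R}'+B_\eta,\qquad\mathcal{R}'\subseteq\RA_Q[\ell]+B_\eta.\label{eq:close}
\end{gather}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:dichotomy}.
\end{proof}

The boundary hypothesis in (ii) holds for all but countably many $\xi$, since the level sets of $V_\ell$ are disjoint. When it holds for $\xi=0$, the new envelope is within Hausdorff distance $\eta$ of the old one. It keeps every nominal state of the old one and every boundary point, including the highest. Thus a Hausdorff-continuous performance metric changes arbitrarily little, while almost all the volume in $\mathbb{F}$ is removed. By~\eqref{eq:lip}, this cannot happen where $\kappa>0$.

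\begin{remark}
Theorem~\ref{thm:dichotomy} does not cover the set $\{\kappa=0\}$. Adding to $f$ an independent disturbance with values in $B_\theta$ replaces $\kappa$ by $\kappa+\theta$. After this perturbation, the uncovered set is null for all but countably many $\theta\ge0$.
\end{remark}

\section{Growth of the Minimum Volume with the Disturbance}\label{sec:critical}
This section answers question \emph{(ii)} for a model in which $\kappa$ changes sign everywhere at once.

\subsection{Descent Model}
Let $x=(y,h)\in\mathbb{R}^{n-1}\times\mathbb{R}$, where $n\ge2$ and $h$ is altitude, and consider
\begin{equation}\label{eq:descent}
\dot y=\rho b-a,\qquad\dot h=-1.
\end{equation}
Here $\mathbb{A},\mathbb{B}\subset\mathbb{R}^{n-1}$ are compact, $\mathbb{A}$ has at least two points, and $\mathbb{B}$ is convex with the origin in its interior. The parameter $\rho$ is the wind strength. Define
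\begin{equation}
\rho_c\coloneqq\min\{\rho\ge0\mid\mathbb{A}+w\subseteq\rho\mathbb{B}\text{ for some }w\},
\end{equation}
and fix a translation $w$ that attains the minimum. We consider $0<\rho\le\rho_c+1$ and write $\varepsilon\coloneqq\rho-\rho_c$.

Let $M$ bound the dynamics over this range, fix $R\ge2M+2$, and set
\begin{equation*}
\mathbb{C}_1=B_R\times[-1,2],\quad\mathbb{C}_2=\mathbb{T}=B_R\times[-1,0],\quad T=4.
\end{equation*}
Assumption~\ref{as:horizon} then holds. The performance requirement is that the failure state $x_0=(0,1)$ belong to the envelope. We denote the corresponding value of~\eqref{eq:synthesis} by $S^\star_\rho$.

We also ask how steep the cost must be. Let $S^\star_{\rho,L}$ be the infimum of $S(\RA_Q[\ell])$ over the admissible $L$-Lipschitz costs with $x_0\in\RA_{Q/2}[\ell]$. The last condition requires the landing from $x_0$ to leave half of the budget in reserve.

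\subsection{Contact Directions}
With $\sigma_{\mathbb{X}}(\nu)=\max_{v\in\mathbb{X}}\nu\cdot v$, define
\begin{equation}
G(\nu)\coloneqq\rho_c\sigma_{\mathbb{B}}(\nu)-\sigma_{\mathbb{A}}(\nu)-w\cdot\nu\ \ge0.
\end{equation}
Let $\mathcal{N}$ be the set of unit vectors at which $G$ vanishes. These are the directions in which $\mathbb{A}+w$ touches the boundary of $\rho_c\mathbb{B}$.

\begin{assumption}\label{as:contact}
The set $\mathcal{N}$ has exactly two elements, or exactly three of which no two are opposite. Moreover, for some $c>0$ and $m\ge1$, all unit vectors satisfy
\begin{equation}\label{eq:order}
G(\nu)\ge c\,\dist(\nu,\mathcal{N})^m.
\end{equation}
\end{assumption}

If $\mathbb{A}$ and $\mathbb{B}$ are semialgebraic, for example polytopes or ellipsoids, then~\eqref{eq:order} is the \L{}ojasiewicz inequality for the continuous semialgebraic function $G$ on the sphere~\cite{bcr}, and it holds automatically. Set
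\begin{equation}
\beta\coloneqq\begin{cases}1,&|\mathcal{N}|=2,\\ 2-\log_23\approx0.415,&|\mathcal{N}|=3.\end{cases}
\end{equation}

\subsection{Threshold and Growth Law}
The symbol $\asymp$ denotes two-sided bounds whose positive constants do not depend on $\varepsilon$ or $L$.

\begin{theorem}\label{thm:critical}
For the descent model~\eqref{eq:descent}:
\begin{enumerate}
\item[(i)] $S^\star_\rho=0$ if and only if $\rho\le\rho_c$.
\item[(ii)] Under Assumption~\ref{as:contact}, for $0\le\varepsilon\le1$ and $L\ge\max\{1,Q\}$,
\begin{align}
S^\star_\rho&\asymp\varepsilon^\beta,\label{eq:law}\\
S^\star_{\rho,L}&\asymp(\varepsilon+L^{-1})^\beta+L^{-1/2}.\label{eq:lawL}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{apx:critical} and~\ref{apx:key}.
\end{proof}

The upper bounds use the cost~\eqref{eq:cost}. With two contact directions, $E$ is a thin slab. With three, its cross-section is a thickened Sierpi\'nski gasket. The lower bounds apply to every admissible cost satisfying the respective requirement. For three directions, the main step shows that roughly halving the radius of a triangular neighborhood of a cross-section preserves at least three quarters of its area, provided one also descends slightly. The losses in radius and in altitude are summable over scales, so no logarithmic factor appears.

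\begin{remark}\label{rem:triangle}
Let the wind be isotropic, $\mathbb{B}=B_1$, and let $\mathbb{A}$ be a triangle. Then $\rho_c$ is the radius of the smallest ball containing $\mathbb{A}$. The exponent is $1$ if the triangle is obtuse and $2-\log_23$ if it is acute.
\end{remark}

\begin{remark}\label{rem:simple}
Simpler designs miss the optimum by an unbounded factor as $\varepsilon\downarrow0$. If $\ell$ depends only on the distance to $\mathbb{C}_2$, as in the case study of~\cite{source}, then inside $\mathbb{C}_1$ it depends only on altitude. An envelope containing $x_0$ then contains $B_1\times(0,1]$. When Assumption~\ref{as:contact} holds with three directions, every envelope that contains $x_0$ and has convex horizontal sections also has $S$ bounded below, uniformly in $0\le\varepsilon\le1$ (see Appendix~\ref{apx:critical}).
\end{remark}

\section{Application: Volume Requirements for a Fixed-Wing Aircraft}\label{sec:aircraft}
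In this section, we apply Theorem~\ref{thm:dichotomy} to the case study of~\cite{source}.

\subsection{Problem Setup}
The state consists of the airspeed $V_a$, the flight path angle $\gamma$, and the altitude $h$:
\begin{equation}\label{eq:aircraft}
\begin{aligned}
\dot V_a&=(F_{\rm dist}-F_D(\alpha,V_a))/m_0-g_0\sin\gamma,\\
\dot\gamma&=F_L(\alpha,V_a)/(m_0V_a)-g_0\cos\gamma/V_a,\\
\dot h&=V_a\sin\gamma.
\end{aligned}
\end{equation}
The control is the angle of attack $\alpha$, and the disturbance is the force $F_{\rm dist}$. The constants $m_0$ and $g_0$ are the mass and the gravitational acceleration, and the lift $F_L$ and drag $F_D$ are smooth. The set $\mathbb{C}_1$ is the box with $61\le V_a\le84$ m/s, $-3^\circ\le\gamma\le0$, and $0\le h\le36$ m. The sets $\mathbb{C}_2$ and $\mathbb{T}$ are as in~\cite{source}, although their values play no role below. We cut off the dynamics outside a neighborhood of $\mathbb{C}_1$, and we let $P$ be the highest altitude in a set.

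Suppose that, at each airspeed in $\mathbb{C}_1$,
\begin{enumerate}
\item[(a)] $F_D>F_{\rm dist}$ for all inputs, and
\item[(b)] $F_L$ is not constant in $\alpha$.
\end{enumerate}
The energy $V_a^2/2+g_0h$ has derivative $V_a(F_{\rm dist}-F_D)/m_0$, which is negative by (a). We may therefore fix $T$ large enough for Assumption~\ref{as:horizon} to hold.

\subsection{Optimal Trade-off}
Let $V_0$ be the value function obtained by deleting the budget term from~\eqref{eq:payoff}. The set $\{V_0<0\}$ consists of the states from which a landing with positive clearance is possible when degraded operation is unrestricted.

\begin{corollary}\label{cor:aircraft}
Under these assumptions, let $\mathbb{K}\subseteq\{V_0<0\}$ be nonempty and compact, and let $Q,\bar S>0$. Then some admissible cost has an envelope $\mathcal{R}$ with
\begin{equation*}
S(\mathcal{R})\le\bar S,\qquad P(\mathcal{R})\ge P(\mathbb{K}),\qquad\mathbb{K}\cap\mathbb{C}_2\subseteq\mathcal{R}.
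\end{equation*}
The same holds for $\mathbb{K}=\{V_0\le0\}$ if its boundary is null.
\end{corollary}
\begin{proof}
Take $x\in\mathbb{C}_1$ with $\gamma<0$. By (b), the extreme values of $\dot\gamma$ at $x$ are $u\pm v$ for some $u$ and some $v>0$. For $\nu=(0,1,-u/(V_a\sin\gamma))$ we have $\nu\cdot f=\dot\gamma-u$, so $H(x,\pm\nu)=-v$. Hence $\kappa(x)<0$, and $\mathbb{D}\setminus\mathbb{F}$ is null.

Choose an admissible $\ell\le Q/(2T)$. Then $V_0\le V_\ell\le\max\{V_0,-Q/2\}$. Choose $\xi\in[-Q/2,0]$ so that $E=\{V_\ell\le\xi\}=\{V_0\le\xi\}$ contains $\mathbb{K}$ and has a null boundary. A highest point of $E$ lies on $\partial E$, so~\eqref{eq:empty} with $\eta=\bar S\mu(\mathbb{D})$ gives all three claims.
\end{proof}

In~\cite{source}, the requirement $S\le0.35$ limits the recoverable altitude to $33.46$ m within an exponential family of costs. Under the hypotheses of Corollary~\ref{cor:aircraft}, such a limit comes from the family: once the cost is free, no positive bound on $S$ excludes an altitude that is recoverable with positive clearance. The construction confines the aircraft to a set of small volume, but it does not control how long or how deeply the aircraft operates in the degraded region. A small value of $S$ should therefore be read as evidence of safety only together with restrictions on the form of $\ell$.

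\section{Conclusion}\label{sec:conclusion}
We have studied the least degraded volume of an emergency landing flight envelope over all time-invariant Lipschitz violation costs, for a nonbinding horizon. The sign of the rigidity index separates the region where this volume is stable from the region where its interior part can be removed. For a constant-rate descent we located the threshold exactly, and under Assumption~\ref{as:contact} we found the growth law above it, with exponent $1$ or $2-\log_23$.

Several questions remain. We have not determined the exponent for other contact configurations, such as four directions forming a tetrahedron. For general nonlinear dynamics, we have not treated the case in which $\kappa$ vanishes on a set of positive measure. Finally, Corollary~\ref{cor:aircraft} gives no bound on the steepness of the cost. An analogue of~\eqref{eq:lawL} for the aircraft would indicate how much of the effect is visible at practical grid resolutions.

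\appendices

\section{Proof of Proposition~\ref{prop:domain}}\label{apx:domain}
\begin{proof}
Let $E=\{V_\ell\le\xi\}\cup\mathbb{G}$. Since $V_\ell$ is continuous and $V_\ell\ge d_{\mathbb{C}_1}$, the set $E$ is a compact subset of $\mathbb{C}_1$. Suppose that $\nu$ is a unit proximal normal at $x\in E\setminus\mathbb{G}$ with $H(x,\nu)=3\theta>0$. For some $t>0$, the open ball $O$ with center $x+t\nu$ and radius $t$ misses $E$.

By uniform continuity, there is a Borel map $g:\mathbb{A}\to\mathbb{B}$ with finitely many values such that $\nu\cdot f(x,a,g(a))\ge2\theta$ for all $a$. For small $t_0>0$, every trajectory from $x$ with $\bm b=g(\bm a)$ lies at time $t_0$ in
\begin{equation*}
Y=\{y\in B_{Mt_0}(x)\mid\nu\cdot(y-x)\ge\theta t_0\}.
\end{equation*}
Decrease $t_0$ so that $M^2t_0<2t\theta$, which gives $Y\subset O$, and so that $B_{Mt_0}(x)$ misses $\mathbb{G}$. By compactness, there is $\xi'>\xi$ with $V_\ell>\xi'$ on $Y$ and $\max\{d_{\mathbb{T}},d_{\mathbb{C}_2}\}>\xi'$ on $B_{Mt_0}(x)$.

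For each $y\in Y$, choose a strategy $\delta_y$ under which every payoff from $y$ is at least $\xi'$. Let the disturbance play $g(\bm a)$ until time $t_0$, and then apply $\delta_{\phi(t_0)}$ to the time-shifted control, extended by a constant. This strategy is nonanticipative. For $\tau\le t_0$, the payoff exceeds $\xi'$ because of the terminal terms. For $\tau\ge t_0$, it is at least the payoff from $\phi(t_0)$, because $\ell$ is nonnegative and time-invariant. Hence $V_\ell(x)\ge\xi'>\xi$, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop:realize}}\label{apx:realize}
We first record the form of extremal aiming~\cite{ks,card} that we need. It holds for any horizon and any dynamics with the regularity of~\eqref{eq:ode}, and it does not use Assumption~\ref{as:horizon}.

\begin{lemma}\label{lem:aim}
Let $E$ and $Z$ be closed, and let~\eqref{eq:normal} hold on $E\setminus Z$. For every $x\in E$, strategy $\delta$, and $\eta>0$, there are $\bm a$ and $\tau\le T$ such that $\dist(\phi(s),E)\le\eta$ on $[0,\tau]$, and either $\tau=T$ or $\dist(\phi(\tau),Z)\le\eta$.
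\end{lemma}
\begin{proof}
Divide $[0,T]$ into equal steps of length $\theta$. Let $x_j=\phi(j\theta)$, let $\bar x_j$ be a nearest point of $E$, and put $D_j=|x_j-\bar x_j|$. If $\bar x_j\in Z$, stop. Otherwise, by~\eqref{eq:normal}, some $a_j$ satisfies $(x_j-\bar x_j)\cdot f(\bar x_j,a_j,b)\le0$ for all $b$. Apply $a_j$ on the next step. This recursion is well defined because $\delta$ is nonanticipative. Expanding $|x_{j+1}-\bar x_j|^2$ gives
\begin{equation*}
D_{j+1}^2\le D_j^2+2L_f\theta D_j(D_j+M\theta)+M^2\theta^2.
\end{equation*}
Since $D_0=0$ and $D_j\le MT$, we obtain $D_j^2=O(\theta)$ uniformly in $j$. Take $\theta$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
\textbf{(i)} Let $0<\eta\le1$ and $\lambda>4M(Q+1)/\eta^2$. Consider a trajectory whose payoff for $\ell_{E,\lambda}$ is at most $\eta/2$. It ends within $\eta/2$ of $\mathbb{C}_2$. If it were ever farther than $\eta$ from $E\cup\mathbb{C}_2$, it would spend at least time $\eta/(2M)$ at distance at least $\eta/2$ from that set. Its cost would then exceed $Q+1$, which is impossible. So the entire trajectory, including its initial state, stays within $\eta$ of $E\cup\mathbb{C}_2$. Let $\eta\to0$.

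\textbf{(ii)} Apply Lemma~\ref{lem:aim} with $Z=\mathbb{G}$ and $\eta\le\eta_0$. Assumption~\ref{as:horizon} excludes $\tau=T$. The payoff is thus at most $\max\{\eta,\lambda\eta T-3Q/4\}$. Let $\eta\to0$ with $\lambda$ fixed.

\textbf{(iii)} Fix $x\in\mathcal{R}_\infty$, a strategy $\delta$, and a small $\eta>0$. By the argument in (i) and compactness, some control keeps the trajectory within $\eta$ of $E\cup\mathbb{C}_2$ until it ends within $\eta$ of $\mathbb{G}\subseteq E$. Let $t_0$ be the first time it is within $\eta$ of $E$. Before $t_0$ it is within $\eta$ of $\mathbb{C}_2$, so its accumulated $\ell$-cost is $O(\eta)$. Also $V_\ell(\phi(t_0))\le O(\eta)$, because $V_\ell\le0$ on $E$. These constants do not depend on $\lambda$ or $\delta$.

With the control on $[0,t_0]$ fixed, $\delta$ induces a strategy for the remaining time, which we extend by a constant to horizon $T$. Against it, some control from $\phi(t_0)$ has $\ell$-payoff at most $O(\eta)$ at some time $\tau'$. The concatenated trajectory stays within $O(\eta)$ of $\mathbb{C}_1$, so $t_0+\tau'<T$ by Assumption~\ref{as:horizon}. It is therefore a valid reply to $\delta$, with $\ell$-payoff at most $O(\eta)$. Hence $V_\ell(x)\le0$.
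\end{proof}

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{apx:dichotomy}
\begin{proof}
\textbf{(i)} Fix $\bar x\in\mathbb{K}$ and $0<\theta<\kappa(\bar x)$. By Carath\'eodory's theorem, the compact set of unit vectors with $H(\bar x,\nu)\le\theta$ does not have the origin in its convex hull. Hence there are a unit vector $e$ and $\omega\in(0,1]$ such that $\nu\cdot e\le-\omega$ on this set. Choose $\varrho>0$ so that $8L_f\varrho\le\theta$ and $B_{8\varrho}(\bar x)$ misses $\mathbb{G}$.

By Proposition~\ref{prop:domain}, every proximal normal to an envelope $\mathcal{R}$ at a point of this ball satisfies $\nu\cdot v\le0$ for all $v\in B_\omega(e)$. Apply Lemma~\ref{lem:aim} to the dynamics $\dot x=v$, with $Z=\{x\mid|x-\bar x|\ge8\varrho\}$. This gives
\begin{equation}\label{eq:cone}
B_{\omega t}(x+te)\subseteq\mathcal{R}
\end{equation}
for $x\in\mathcal{R}\cap B_{2\varrho}(\bar x)$ and $0\le t\le2\varrho$. Taking $t=r/2$ proves~\eqref{eq:thick} near $\bar x$.

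Next let $\eta=d_H(\mathcal{R},\mathcal{R}')\le\omega\varrho$ and $y\in\mathcal{R}'\cap B_\varrho(\bar x)$. Some $x\in\mathcal{R}$ is within $\eta$ of $y$, so~\eqref{eq:cone} gives $y+te\in\mathcal{R}$ for $\eta/\omega\le t\le2\varrho$. Each line parallel to $e$ therefore meets $(\mathcal{R}'\setminus\mathcal{R})\cap B_\varrho(\bar x)$ in a set of diameter at most $\eta/\omega$. Fubini's theorem and symmetry give~\eqref{eq:lip} on $B_\varrho(\bar x)$. For $\eta>\omega\varrho$, it holds after enlarging $C$. Finitely many such balls cover $\mathbb{K}$.

\textbf{(ii)} The set $U=\operatorname{int}E\cap\mathbb{F}$ is open, and it differs from $E\cap\mathbb{F}$ by a null set. For $x\in U$, the open cone $\{\nu\mid H(x,\nu)<0\}$ has the origin in its convex hull, so this hull is all of $\mathbb{R}^n$. Hence finitely many vectors $\nu_i$ of the cone have the origin in the interior of their hull. The open polytope
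\begin{equation*}
O_x=\{y\mid\nu_i\cdot y>-1\text{ for all }i\}
\end{equation*}
is then bounded, and $H(\cdot,\nu_i)<0$ on a neighborhood of $x$.

Apply the Vitali covering theorem first to balls in $U$ that lie in such neighborhoods. Then apply it, inside each chosen ball, to positive homothets of the corresponding polytope. We obtain finitely many open polytopes $O_j$ of diameter at most $\eta$, with disjoint closures in $U$, that cover all but measure $\eta/2$ of $U$. On each closure, $H$ is negative at every inward facet normal of that polytope.

Let $E'=(E\cup\mathbb{G})\setminus\bigcup_jO_j$. Away from the closures of the $O_j$, this set coincides locally with $E\cup\mathbb{G}$, which is a landing domain by Proposition~\ref{prop:domain}. If $\nu\ne0$ is a proximal normal at $x\in\partial O_j$, then a small open ball tangent at $x$ in the direction $\nu$ lies in $O_j$. It thus lies on the inner side of a facet through $x$, and $\nu$ is a positive multiple of the inward normal of that facet. Hence $E'$ is a landing domain, and it is contained in $\RA_Q[\ell]$.

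Apply Proposition~\ref{prop:realize} to $E'$ and take $\mathcal{R}'=\mathcal{R}_\lambda$ with $\lambda$ large. We have $\mu(\mathcal{R}_\lambda\cap\mathbb{F})\to\mu(E'\cap\mathbb{F})\le\eta/2$. The set $E'\subseteq\mathcal{R}'$ contains $\partial E$, $E\setminus\mathbb{F}$, and every $\partial O_j$. Finally, the nested compact sets $\mathcal{R}_\lambda$ eventually lie within $\eta$ of $\mathcal{R}_\infty\subseteq\RA_Q[\ell]$. This proves~\eqref{eq:empty} and~\eqref{eq:close}.
\end{proof}

\section{Proof of Theorem~\ref{thm:critical}}\label{apx:critical}
Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $\varepsilon$, on $L$, or on the cost or landing domain under consideration.

We use the moving coordinates $s=1-h$ and $z=y-sw$, in which $x_0$ is the origin. This change preserves volume and distorts distances by a bounded factor. Proximal normals transform as covectors, since an ellipsoid contains a tangent ball at each boundary point. For a proximal normal $(\nu,\nu_s)$, condition~\eqref{eq:normal} becomes
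\begin{equation}\label{eq:moving}
G(\nu)+\varepsilon\sigma_{\mathbb{B}}(\nu)+\nu_s\le0.
\end{equation}

We have $0\in\conv\mathcal{N}$. Otherwise some $e$ has $\nu\cdot e<0$ on $\mathcal{N}$, and $G(\nu)-t\,\nu\cdot e$ is positive on the unit sphere for small $t>0$. Then $\mathbb{A}+w+te$ lies in the interior of $\rho_c\mathbb{B}$, contrary to the minimality of $\rho_c$.

Under Assumption~\ref{as:contact}, we can therefore rescale the contact directions by positive factors to vectors $\nu_i$ with $\sum_i\nu_i=0$. Their span $W$ is a line or a plane. In the planar case we use the coordinates $z_i=-\nu_i\cdot z$, $i=1,2,3$, which sum to zero.

\subsection{Upper Bounds}
Let $E\ni x_0$ be any closed set that satisfies~\eqref{eq:moving} at its points with $s>-1$. Apply Lemma~\ref{lem:aim} with $Z=\{s\le-1\}$ and stop at time $3/2$. The trajectory stays in the interior of $\mathbb{C}_1$, ends in the interior of $\mathbb{T}$, and has cost at most $Q/4+\lambda\eta T$. Consequently,
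\begin{equation}\label{eq:feasible}
x_0\in\RA_{Q/2}[\ell_{E,\lambda}]\quad\text{for all }\lambda\ge0.
\end{equation}

\emph{The case $\varepsilon\le0$ in (i).} Take a minimal subset of $\mathcal{N}$ whose hull contains the origin. Its elements are the inward facet normals of a simplex in their span. By Vitali's theorem, finitely many disjoint closed positive homothets of this simplex, none containing the origin, cover all but an arbitrarily small part of any given ball in the span. Let $E$ consist of the points $(z,s)$ for which the orthogonal projection of $z$ lies in none of their interiors. Its unit proximal normals are $(\nu,0)$ with $\nu\in\mathcal{N}$, so~\eqref{eq:moving} holds. The measure of $E\cap\mathbb{D}$ can be made arbitrarily small. Now~\eqref{eq:feasible} and Proposition~\ref{prop:realize}(i) give $S^\star_\rho=0$.

\emph{Construction for (ii).} Let $\omega=\varepsilon\max_i\sigma_{\mathbb{B}}(\nu_i)+1/L$. If $W$ is a line, put $\Gamma=\{0\}$ and
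\begin{equation*}
E=\{(z,s)\mid|\nu_1\cdot z|\le\omega(1+s)\}.
\end{equation*}
If $W$ is a plane, the lines $z_i\in\mathbb{Z}$ cut it into triangles of two orientations. Remove those of the form $\{z_i<q_i\text{ for all }i\}$. From each of the others remove the open middle triangle, which has the same form, and repeat in the three remaining corners. What is left is a periodic gasket $\Gamma\ni0$. Obtain $E$ from $\{s\ge-1\}$ by deleting, for each removed triangle, the set
\begin{equation*}
\{(z,s)\mid z_i<q_i-\omega(1+s)\text{ for all }i\}.
\end{equation*}
In $\{s>-1\}$, these sets are locally finite and have disjoint closures.

In both cases, as in Appendix~\ref{apx:dichotomy}, the proximal normals at points with $s>-1$ are nonnegative multiples of the vectors $(\nu_i,-\omega)$. Hence~\eqref{eq:moving} and~\eqref{eq:feasible} hold. We take $\lambda=L/2$, so that $\ell_{E,\lambda}$ is $L$-Lipschitz.

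\emph{Volume of the envelope.} Let $D(z)=\dist(z,\Gamma+W^\perp)$. On $E\cap\{s\le1\}$ we have $D\le C\omega$. In a fixed bounded region, the set $\{D\le r\}$ has measure at most $Cr^\beta$. This is clear when $W$ is a line. For the gasket, it follows from the cover by $O(3^j)$ triangles of diameter $O(2^{-j})$, with $2^{-j}$ comparable to $r$.

Since $\varepsilon\ge0$, the wind can play $b=(a+w)/\rho$, which keeps $z$ constant. The descent from an altitude $h\in(0,2]$ to $h/2$ then costs at least
\begin{equation*}
\lambda\,\frac h2\,\min\Bigl\{\frac h2,\ c\bigl(D(z)-C\omega\bigr)\Bigr\}.
\end{equation*}
For a state in the envelope, this is at most $Q$. Such a state therefore has $h\le h_0\coloneqq2\sqrt{Q/\lambda}$ or $D(z)\le C(\omega+1/(Lh))$. Thus
\begin{equation*}
S^\star_{\rho,L}\le Ch_0+C\int_{\min\{h_0,2\}}^2\Bigl(\omega+\frac1{Lh}\Bigr)^\beta dh.
\end{equation*}
The integral is at most $C(\omega^\beta+L^{-\beta})$ if $\beta<1$, and at most $C(\omega+L^{-1/2})$ if $\beta=1$. This proves the upper bound in~\eqref{eq:lawL}. Since $S^\star_\rho\le S^\star_{\rho,L}$, letting $L\to\infty$ proves the one in~\eqref{eq:law}.

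\subsection{Lower Bounds}
Let $\varepsilon\ge0$ and let $E\ni x_0$ be a landing domain. For $0\le s<1$, put
\begin{equation*}
E_s=\{z\mid(z,s)\in E,\ |z|\le s\},
\end{equation*}
so that $E_0=\{0\}$. Call a nonempty compact convex set $\Sigma\subseteq B_1$ \emph{forcing} if
\begin{equation*}
\min_{v\in\Sigma}\nu\cdot v\le G(\nu)+\varepsilon\sigma_{\mathbb{B}}(\nu)\quad\text{for all }\nu.
\end{equation*}
For such a set, \eqref{eq:moving} allows us to apply Lemma~\ref{lem:aim} to the auxiliary control system $\dot z\in\Sigma$, $\dot s=1$, with $Z=\{s\ge1\}$. Letting $\eta\to0$ yields
\begin{equation}\label{eq:force}
z\in E_s,\ s+t<1\ \Longrightarrow\ (z+t\Sigma)\cap E_{s+t}\ne\emptyset.
\end{equation}
Choose $c_0\in(0,1]$ with $B_{c_0}\subseteq\mathbb{B}$. Every singleton in $B_{c_0\varepsilon}$ is forcing, so
\begin{equation}\label{eq:grow}
E_s+B_{c_0\varepsilon t}\subseteq E_{s+t}.
\end{equation}
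In particular, the sets $E_s$ increase with $s$, and $S(E)\ge c\varepsilon^{n-1}$. Together with Proposition~\ref{prop:domain}, this completes the proof of (i).

For (ii), we use the following estimate, which is proved in Appendix~\ref{apx:key}.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{as:contact}, the $(n-1)$-dimensional measure of $E_{1/4}+B_r$ is at least $cr^\beta$ for $0\le r\le1$.
\end{lemma}

By~\eqref{eq:grow}, $E_s$ contains $E_{1/4}+B_{c_0\varepsilon/4}$ for $1/2\le s<1$. These sections lie in $\mathbb{D}$, so $S(E)\ge c\varepsilon^\beta$. This proves~\eqref{eq:law}.

Now let $\ell$ be $L$-Lipschitz and take $E=\RA_{Q/2}[\ell]\ni x_0$. Start from a point $(z,s)$ with $z\in E_s$, and truncate each trajectory when it reaches altitude zero, which takes at most unit time. A horizontal translation of length at most $Q/(2L)\le1$ produces a trajectory with the same inputs. It raises the cost by at most $Q/2$, and the translated trajectory satisfies $|y|\le M+2\le R$. Hence the section of $\RA_Q[\ell]$ at each $s\in[1/2,1)$ contains $E_{1/4}+B_r$ with $r=c_0\varepsilon/4+Q/(2L)$. Lemma~\ref{lem:key} gives
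\begin{equation*}
S(\RA_Q[\ell])\ge c(\varepsilon+L^{-1})^\beta.
\end{equation*}
Moreover, $\ell\le Lh$ on $\mathbb{D}$, so $\RA_Q[\ell]$ contains all states with $|y|\le1$ and $0<h\le\sqrt{Q/L}$. Hence also $S(\RA_Q[\ell])\ge cL^{-1/2}$, and~\eqref{eq:lawL} follows. \qed

To verify Remark~\ref{rem:simple}, suppose that the horizontal sections of $E$ are convex. They are uniformly bounded, so adding $B_r$ with $r\le1$ increases their measure by at most $Cr$. By Lemma~\ref{lem:key}, each section with $1/4\le s<1$ has measure at least $cr^\beta-Cr$. For $\beta<1$, this is positive for a fixed small $r$.

\section{Proof of Lemma~\ref{lem:key}}\label{apx:key}
\subsection{Reduction to a Line or a Plane}
Let $\Sigma$ be a compact convex subset of a fixed ball $B_{C_0}$, and let $0<\eta\le1$. Suppose that $\psi(\nu)=\min_{v\in\Sigma}\nu\cdot v$ is at most $-\eta$ on $\mathcal{N}$. Then $c\eta^m\Sigma$ is forcing for a sufficiently small constant $c$. Indeed, $\psi$ is $C_0$-Lipschitz, so $\psi\le0\le G$ within distance $\eta/C_0$ of $\mathcal{N}$. On the rest of the unit sphere, $\psi\le C_0$, while~\eqref{eq:order} bounds $G$ below by a constant multiple of $\eta^m$.

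Apply this observation with $\eta=1$ to $\Sigma=e+(B_1\cap W)$, for $e\in B_1\cap W^\perp$. By~\eqref{eq:force}, $E_{1/8}$ meets every fiber $e+W$ with $e\in W^\perp$ and $|e|\le c$. If $W$ is a line, Fubini's theorem now proves the lemma.

Suppose from now on that $W$ is a plane. Fix one of these fibers, identify it with $\{z\in\mathbb{R}^3\mid z_1+z_2+z_3=0\}$, and let $F_s$ be its intersection with $E_s$. The compact sets $F_s$ increase with $s$, and $F_{1/8}\ne\emptyset$. By Fubini's theorem, it suffices to show that the $r$-neighborhood of $F_{1/4}$ in the fiber has area at least $cr^\beta$, uniformly over the fibers. All times in the statements below are assumed to be less than $1$.

The segment $\Sigma=\{v\in W\mid v_1=1,\ v_2\le\eta,\ v_3\le\eta\}$ satisfies $\min_\Sigma\nu_i\cdot v=-\max_\Sigma v_i\le-\eta$ for each $i$. The observation above and~\eqref{eq:force} therefore give a constant $C_1$ with the following property. If $z\in F_s$ and $t\ge0$, then some $z'\in F_{s+C_1t\eta^{-m}}$ satisfies
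\begin{equation}\label{eq:push}
z_1'=z_1+t,\qquad z_2'\le z_2+\eta t,\qquad z_3'\le z_3+\eta t.
\end{equation}
The same holds after any permutation of the coordinates.

\subsection{Merging Two Triangles}
For $q\in\mathbb{R}^3$, let $\size q=q_1+q_2+q_3$ and
\begin{equation*}
\tri(q)=\{z\in W\mid z_i\le q_i\text{ for all }i\}.
\end{equation*}
This triangle is nonempty exactly when its \emph{size} $\size q$ is nonnegative, and triangles of equal size are translates of each other. Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, $\one=(1,1,1)$, and $e_i$ for the standard basis vectors.

\begin{lemma}\label{lem:merge}
Let $\size{q\wedge q'}\ge0$, $\size{q\vee q'}\le\Lambda$, and $0<\eta\le1$. If $F_s$ meets $\tri(q\vee q')$, then $F_{s+C_1\Lambda\eta^{-m}}$ meets $\tri(q+\eta\Lambda\one)$ or $\tri(q'+\eta\Lambda\one)$.
\end{lemma}
\begin{proof}
By symmetry, assume $q_1\ge q_1'$ and $q_2\ge q_2'$. Let $z\in F_s\cap\tri(q\vee q')$. If $z_3\le q_3$, then $z\in\tri(q)$, and the claim follows because the sets $F_s$ increase.

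Otherwise $q_3<z_3\le q_3'$, and the first hypothesis reads $q_1'+q_2'+q_3\ge0$. Hence $z_1+z_2=-z_3<q_1'+q_2'$, and we may assume $z_1<q_1'$. Apply~\eqref{eq:push} with
\begin{equation*}
t=q_1'-z_1=q_1'+z_2+z_3\le\Lambda.
\end{equation*}
The resulting point has $z_1'=q_1'\le q_1$, $z_2'\le q_2+\eta\Lambda$, and $z_3'\le q_3'+\eta\Lambda$. Since $z_2'+z_3'=-q_1'\le q_2'+q_3$, either $z_3'\le q_3$ or $z_2'\le q_2'$. These alternatives place $z'$ in the first and the second enlarged triangle, respectively.
\end{proof}

\subsection{Passing to a Smaller Scale}
Let $A(s,r)$ be the area of the set of $z\in W$ for which $z+\tri(q)$ meets $F_s$, where $q$ is any vector of size $r$. This area is finite, does not depend on the choice of $q$, and is nondecreasing in $s$ and in $r$.

\begin{lemma}\label{lem:halve}
There is a constant $C_2$ such that, for every integer $K\ge2$ and every $r>0$,
\begin{equation}\label{eq:halve}
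A\Bigl(s+C_2K^{2m+1}r,\ \frac{K+3}{K+1}\cdot\frac r2\Bigr)\ge\frac34\,A(s,r).
\end{equation}
\end{lemma}
\begin{proof}
Put
\begin{equation*}
u=\frac r{2K+2},\quad\Lambda=5Ku,\quad\eta=\frac1{25K^2},\quad\zeta=\eta\Lambda=\frac u{5K},
\end{equation*}
and let $\alpha=u+3\zeta$ and $\alpha'=u+3\zeta/2$. We use three chains of triangles that start from $q^0=(K+1)u\one/3$. For $i\in\{1,2,3\}$ and $0\le j\le K$, define
\begin{align*}
q^{i,j}&=q^0+j\alpha'(\one-e_i)-j\alpha e_i,\\
p^{i,j}&=q^{i,j}+\alpha e_i.
\end{align*}
With $r_j=(K+1+j)u+3\zeta$, the identity $2\alpha'-\alpha=u$ gives
\begin{equation}\label{eq:sizes}
\size{q^{i,j}+\zeta\one}=r_j,\qquad\size{p^{i,j}}=r_{j+1}.
\end{equation}

Let $j\ge1$, $0\le j'\le j$, and $(i',j')\ne(i,j)$. We need three facts about the pair $q^{i,j},q^{i',j'}$. First, the size of its minimum is $\size{q^0}-j\alpha-j'(\alpha-\alpha')$ if $i'\ne i$, and $\size{q^0}-j\alpha+2j'\alpha'$ if $i'=i$. In both cases it is at least
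\begin{equation*}
(K+1)u-K(u+9\zeta/2)=u/10>0.
\end{equation*}
Second, the size of its maximum is at most $\size{q^0}+3K\alpha'=(4K+19/10)u\le\Lambda$. Third,
\begin{equation}\label{eq:join}
p^{i,j}\le q^{i,j}\vee q^{i',j'},
\end{equation}
because the $i$th coordinate of $q^{i',j'}$ is at least $q^0_i-(j-1)\alpha$. By the first two facts, Lemma~\ref{lem:merge} applies to every such pair and to its translates by $z\in W$.

Let $\theta=C_1\Lambda\eta^{-m}$ and $s_j=s+(K+1-j)\theta$ for $0\le j\le K+1$. For $z\in W$, define the indicators
\begin{align*}
X_{i,j}(z)&=1\iff z+\tri(p^{i,j})\text{ meets }F_{s_{j+1}},\\
Y_{i,j}(z)&=1\iff z+\tri(q^{i,j}+\zeta\one)\text{ meets }F_{s_j}.
\end{align*}
The indicator $Y_0\coloneqq Y_{i,0}$ does not depend on $i$.

Fix $z$, and call a pair $(i,j)$ with $j\ge1$ \emph{active} if $X_{i,j}=1$ and $Y_{i,j}=0$. Suppose that $(i,j)$ is active, and take any other pair $(i',j')$ with $j'\le j$. By~\eqref{eq:join} and Lemma~\ref{lem:merge}, $F_{s_j}$ meets one of the two enlarged triangles. Since $Y_{i,j}=0$, it meets the one indexed by $(i',j')$. As $s_j\le s_{j'}$, we obtain $Y_{i',j'}=1$.

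It follows that at most one pair is active, and that $Y_0=1$ if there is one. Therefore
\begin{equation*}
\sum_{i=1}^3\sum_{j=1}^K\bigl(X_{i,j}(z)-Y_{i,j}(z)\bigr)\le Y_0(z).
\end{equation*}
Integrate over $z$. By~\eqref{eq:sizes}, each of the three sums telescopes, so
\begin{equation*}
3A(s_{K+1},r_{K+1})\le3A(s_1,r_1)+A(s_0,r_0)\le4A(s_0,r_1).
\end{equation*}
Finally, $s_{K+1}=s$, $r_{K+1}\ge r$, $r_1\le(K+3)u$, and $s_0-s=\tfrac52\,25^mC_1K^{2m+1}r$. This proves~\eqref{eq:halve}.
\end{proof}

\subsection{Iteration over Scales}
Start at time $1/8$ with a size $r^{(0)}\le1$, and apply Lemma~\ref{lem:halve} repeatedly, using $K_j=(j+2)^2$ at step $j\ge0$. The product of the factors $(K_j+3)/(K_j+1)$ converges, so the successive sizes satisfy $r^{(j)}\le C2^{-j}r^{(0)}$. The total elapsed time is at most
\begin{equation*}
Cr^{(0)}\sum_{j\ge0}(j+2)^{4m+2}\,2^{-j}.
\end{equation*}
Fix $r^{(0)}$ so that this is at most $1/8$. All times used are then at most $1/4$. Since $F_{1/8}$ contains a point, $A(1/8,r^{(0)})\ge c$. Hence, for every $j\ge0$,
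\begin{equation*}
A(1/4,C2^{-j})\ge c\,(3/4)^j=c\,2^{-j\beta},
\end{equation*}
where we used $\beta=\log_2(4/3)$. By monotonicity, $A(1/4,r)\ge cr^\beta$ for $0<r\le1$. If $z+\tri(r\one/3)$ meets $F_{1/4}$, then $z$ is within distance $Cr$ of $F_{1/4}$. This gives the required area bound and proves Lemma~\ref{lem:key}. \qed

\end{document}
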